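# The Price of Short Scores: Sharp Limits of Moment Matching for Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketchy Moment Matching (SkMM) selects $n$ of $N$ samples by aiming at an inequality $\widetilde\Sigma\preceq c_S\widetilde\Sigma_S$, with $c_S\le1$, between the $m\times m$ sketched gradient moments of the pool and the coreset. Like many scalable methods, it computes a few global quantities and then scores each sample separately. We determine what this design costs on Gaussian gradients with arbitrary covariance. For $m\ll n\ll N$ and $n\log(N/n)\sim\kappa m^2$, we find the optimal $c_S$, up to $o(\sqrt{m/n})$, for every description length of the score.

(i) Scores described by $o(m^2)$ nats reach $c_S\le1$ at the sharp threshold $\kappa=1$. The lower bound applies to SkMM itself.

(ii) Longer scores lower the threshold along an explicit curve. It reaches the unrestricted optimum $\frac{\log3}{4}$ at exactly $(\frac{\log3}{4}-\frac4{27})m^2$ nats.

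(iii) A polynomial-time algorithm succeeds at $\kappa=\frac12$.

## 1 Introduction

Many data selection methods assign a score to each sample and then keep, or draw from, the high scorers [2–4]. Dong, Phan, Pan and Lei [1] derive such a method for finetuning from a generalization bound. They sketch the gradients to dimension $m$ and bound the excess risk by a multiple of $c_S/n$, where $\widetilde\Sigma\preceq c_S\widetilde\Sigma_S$. Their algorithm, SkMM, takes a target $c_S\in[n/N,1]$, relaxes the inequality to $m$ diagonal constraints, optimizes sample weights, and samples from them.

The value $c_S=1$ is a natural target: it means that, per label, the coreset is as informative as the pool in every direction. However, [1, Remark 3.3] leaves the smallest feasible $c_S$ undetermined, and the relaxation is offered as a heuristic. This raises a question:

> *How small can $c_S$ be, and how much must a score know about the pool to attain it?*

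**Description length leads to a lift-gap tradeoff.** After whitening, there are two ways to raise the smallest eigenvalue of the coreset moment. One can *lift* the average eigenvalue by preferring long gradients, or shrink the *gap* between the average and the smallest eigenvalue. Lifting needs no coordination between samples. We show that shrinking the gap needs order $m^2$ nats of information about the pool, and we compute the exact amount.

**SkMM can lift the spectrum but cannot shrink the gap.** Its optimization trajectory can be compressed into a short score. It therefore cannot improve on keeping the longest whitened gradients.

Our contributions are as follows.

- We prove matching lower and upper bounds on $c_S$ for every description length (Theorem 2.1). The main tool is a large-deviation bound for independent Gaussian vectors conditioned on *arbitrary* events (Proposition 2.3).
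- We prove that SkMM needs at least $4/\log3\approx3.64$ times the optimal value of $n\log(N/n)$ to meet its own target (Theorem 3.1).
- We halve this requirement in polynomial time (Theorem 3.2).

### 1.1 Related Works

**Subset selection and experimental design.** Every pool has a subset with $c_S\le1+O(\sqrt{m/n})$ when $n\gg m$ [5, 6], and a loss of this order is necessary for rounding E-optimal designs [7]. For a Gaussian pool these results do not decide the sign of $c_S-1$. We obtain its leading coefficient.

**Selection from random pools.** Sharp asymptotics for given scores appear in [3, 4]. Concentration for data-dependent subsets is studied in [8], and [9] shows that adaptive selection from subexponential Gaussian pools preserves first-order spectral limits. We work at the finer scale where selection does change the spectrum, and we optimize over all measurable scores.

**Random matrix discrepancy.** Signing random matrices to compress a spectrum also has its threshold at entropy of order $m^2$ [10, 11], with online algorithms in [10, 12]. Maillard's first and second moment analysis [11] is the closest precedent for our unrestricted case. Those works do not constrain description length. The constant $\frac{\log3}4$ is the Dean–Majumdar exponent for a GOE matrix to be positive definite [13].

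**Proof techniques.** The lower bound uses Maurey's sampling argument [16], in the spirit of low-complexity large deviations [17]. The upper bound combines a truncated second moment, as for sparse regression codes [19], with Frieze's concentration argument [18]. Our trajectory compression is a discrete analogue of the error estimates in [20].

### 1.2 Notations

Logarithms are natural, limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. The standard Gaussian measure is $\gamma$. For matrices, $\|\cdot\|$ is the operator norm and $A_+$ is the positive part. A Wishart matrix with $k$ degrees of freedom is $Z^\top Z$, with $Z\in\mathbb R^{k\times m}$ standard Gaussian.

## 2 Data Selection by Scores

**Sketched gradients.** Let $G\in\mathbb R^{N\times r}$ hold the gradients and let $\Gamma\in\mathbb R^{r\times m}$ be a sketch. Denote the rows of $G\Gamma$ by $\tilde g_i$, and put
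$$\widetilde\Sigma=\frac1N\sum_{i\le N}\tilde g_i\tilde g_i^\top,\qquad \widetilde\Sigma_S=\frac1n\sum_{i\in S}\tilde g_i\tilde g_i^\top\quad(|S|=n).$$
Let $c_S$ be the least $c$ with $\widetilde\Sigma\preceq c\widetilde\Sigma_S$. We assume the following throughout.

**Assumption 2.1 (Gaussian pool).** The rows of $G$ are i.i.d. $\mathcal N(0,\Sigma_0)$, the sketch is independent of $G$, and $\Gamma^\top\Sigma_0\Gamma$ is nonsingular. Moreover,
$$\tau:=\sqrt{m/n}\to0,\qquad h:=\log(N/n)\to\infty,\qquad nh/m^2\to\kappa\in(0,\infty).$$

In particular $h=o(m)$, $n=o(m^2)$, and $\log\binom Nn=(\kappa+o(1))m^2$.

Diagonalize $\widetilde\Sigma=V\Lambda V^\top$ and set $u_i=\Lambda^{-1/2}V^\top\tilde g_i$. By left rotation invariance, the matrix $U$ with rows $u_i$ is uniform on $\{U^\top U=NI\}$ and independent of $(\Gamma,\widetilde\Sigma)$.

**Definition 2.1 (Scoring rule).** A *score* is a measurable function $f:[N]\times\mathbb R^m\to\mathbb R$. A *scoring rule of length $\beta$* has a family $\mathcal F$ of at most $e^{(\beta+o(1))m^2}$ scores, independent of $U$. After inspecting all the data, it chooses any $f\in\mathcal F$ and returns the $n$ indices with the largest $f(i,u_i)$. Ties are broken by index. The *shortlist* of $f$ consists of its top $\lceil hn\rceil$ indices.

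The family may depend on $\widetilde\Sigma$, on $\Gamma$ and on random seeds at no cost. For example, leverage score sampling without replacement uses the single score $\|u\|^2/\zeta_i$, with independent exponential variables $\zeta_i$. At the other extreme, every selection method is a scoring rule of length $\kappa$.

### 2.1 Optimal Moment Matching: Lift-Gap Tradeoff

For a symmetric $m\times m$ matrix $W$, define
$$\operatorname{lift}(W)=\frac{\operatorname{tr}W/m-n}{\sqrt{nm}},\qquad \operatorname{gap}(W)=\frac{\operatorname{tr}W/m-\lambda_{\min}(W)}{\sqrt{nm}}.$$
With $W_S=\sum_{i\in S}u_iu_i^\top$, we have
$$1/c_S=1+\tau\,\big(\operatorname{lift}(W_S)-\operatorname{gap}(W_S)\big).\tag{1}$$

Uniform sampling has limiting lift $0$ and gap $2$. The cost of a smaller gap $d$ is the function $\Psi$ defined by $\Psi(d)=0$ for $d\ge2$ and
$$\Psi(t+t^3)=\int_t^1\frac{(1-x^2)^2(1+3x^2)}{2x}\,dx=-\frac{\log t}2-\frac18-\frac{t^2}4+\frac{5t^4}8-\frac{t^6}4,\qquad 0<t\le1.\tag{2}$$

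**Theorem 2.1 (Main result I: lift-gap tradeoff (Appendix B)).** For $\beta\ge0$, let
$$\Delta(\kappa,\beta)=\min\Big\{d-2\sqrt{\kappa-\Psi(d)}\ :\ 0<d\le2,\ \Psi(d)\le\min(\kappa,\beta)\Big\},$$
and fix $\varepsilon>0$.

1. For every scoring rule of length $\beta$, w.h.p. every $n$-subset $S$ of the shortlist of every $f\in\mathcal F$ satisfies $c_S\ge1+(\Delta(\kappa,\beta)-\varepsilon)\tau$.
2. Some scoring rule of length $\beta$ returns, w.h.p., a set with $c_S\le1+(\Delta(\kappa,\beta)+\varepsilon)\tau$.

In particular, $\Delta(\kappa,0)=2-2\sqrt\kappa$. Part 1 shows that even exhaustive search inside the shortlist does not help.

**Corollary 2.2 (Threshold for $c_S\le1$).** Let $\kappa^*(\beta)=\min\{\Psi(d)+d^2/4:\Psi(d)\le\beta\}$. If $\kappa<\kappa^*(\beta)$, every rule of length $\beta$ has $c_S>1$ w.h.p. If $\kappa>\kappa^*(\beta)$, some such rule has $c_S<1$ w.h.p. Moreover, $\kappa^*(0)=1$ and
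$$\kappa^*(\beta)\ge\frac{\log3}4,\quad\text{with equality if and only if}\quad\beta\ge\frac{\log3}4-\frac4{27}.$$

*Proof.* The first two claims follow from the sign of $\Delta$. By (2), $\Psi'(t+t^3)=-(1-t^2)^2/(2t)$. Hence $\Psi(d)+d^2/4$ is strictly convex, with its minimum at $t^2=1/3$. There $d^2/4=4/27$ and $\Psi(d)=\frac{\log3}4-\frac4{27}$. ∎

Formula (2) gives the following rounded values.

| Length $\beta$ | 0 | 0.0024 | 0.017 | 0.051 | $\ge0.127$ |
|---|---|---|---|---|---|
| Threshold $\kappa^*(\beta)$ | 1 | 0.666 | 0.447 | 0.323 | 0.275 |

For a pool of size $N=m^p$ with $p>2$, the critical coreset size is $n\sim\kappa^*(\beta)\,m^2/((p-2)\log m)$. Thus $c_S\le1$ requires nearly quadratically many samples, whatever the method.

### 2.2 Filtering Samples Separately: No Gap Reduction

A score can condition a sample on an arbitrary event of probability about $n/N$. This can shift the expected moment by as much as the entire sampling noise. Nevertheless, it cannot make a small gap exponentially more likely.

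**Proposition 2.3 (Filtered rows (Appendix B.1)).** Let $x_1,\dots,x_n\in\mathbb R^m$ be independent, each with density at most $e^h$ with respect to $\gamma$. For fixed $d>0$, uniformly over their laws,
$$\mathbb P\Big(\operatorname{gap}\Big(\sum_ix_ix_i^\top\Big)\le d\Big)\le e^{-(\Psi(d)-o(1))m^2}.$$

The exponent is attained by unconditioned Gaussians (Lemma A.1).

## 3 Limits of Sketchy Moment Matching

### 3.1 Bound SkMM via Trajectory Compression

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\widetilde\Sigma$, and let $c\in[n/N,1]$ be the input target. Minimizing out the slack variables of [1, Algorithm 3.1] leaves the objective
$$F(s)=\sum_{j=1}^m\lambda_j^2\Big(\frac1c-\sum_{i=1}^Ns_iu_{ij}^2\Big)_+^2\quad\text{on}\quad\mathcal C=\Big\{s\in[0,1/n]^N:\sum_is_i=1\Big\}.$$
Its gradient is $L$-Lipschitz, with $L=2\|(\lambda_ju_{ij}^2)_{i,j}\|^2$.

SkMM starts from equal weights on a uniformly random $n$-subset and takes $T\ge2$ projected gradient steps. We allow any step size $\eta\le1/L$. It then draws $n$ indices successively without replacement, with probabilities proportional to the final weights.

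**Theorem 3.1 (Main result II: lower bound for SkMM (Appendix C.1)).** Suppose that
$$\min\{T,\ (N/n)\log T\}\cdot\log(NT)=o(m).$$
For any $c$ and $\eta$ as above, even if tuned on the pool, and any fixed $\varepsilon>0$, the output of SkMM satisfies w.h.p.
$$c_S\ge1+(2-2\sqrt\kappa-\varepsilon)\tau.$$

The hypothesis permits any polynomial number of iterations when $N/n\le m^{0.99}$. For $\frac{\log3}4<\kappa<1$, a subset with $c_S<1$ exists w.h.p., but SkMM does not find one.

### 3.2 Shrink the Gap via Feedback

Our upper bounds use Gaussian coordinates. Draw an independent Wishart matrix $W_0$ with $N$ degrees of freedom, and put $z_i=(W_0/N)^{1/2}u_i$. By polar decomposition, the $z_i$ are i.i.d. standard Gaussian. Since $\|W_0/N-I\|=O_{\mathbb P}(\sqrt{m/N})$, uniformly in $S$ we have
$$\lambda_{\min}\Big(\sum_{i\in S}z_iz_i^\top\Big)=(1+o_{\mathbb P}(\tau))\,\lambda_{\min}(W_S).\tag{3}$$

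For $E\succ-I$, let $r_E$ be the density of $\mathcal N(0,I+E)$ with respect to $\gamma$. The routine $\mathrm{Tilt}(E)$ scans unread samples and accepts $z_i$ with probability $\min\{1,e^{-h+\sqrt h}r_E(z_i)\}$.

> **Algorithm 3.1: Feedback moment matching**
>
> 1. **Input:** $z_1,\dots,z_N$, the budget $n$, and a constant $\delta>0$.
> 2. Set $k=\lfloor(1-\delta)n/100\rfloor$, $n_1=100k$, $n_2=n-n_1$, $\tau_1=\sqrt{m/n_1}$, and $Y_0=0$.
> 3. For $j=1,\dots,100$, set $E_j=\tau_1I-2Y_{j-1}/n_1$ and accept a set $S_j$ of $k$ samples by $\mathrm{Tilt}(E_j)$. Update $Y_j=Y_{j-1}+\sum_{i\in S_j}(z_iz_i^\top-(1+\tau_1)I)$.
> 4. Set $D=(-Y_{100}-0.998\sqrt{n_1m}\,I)_+$ and accept $n_2$ samples by $\mathrm{Tilt}(4D/n_2)$.
> 5. **Output:** all accepted indices. Report failure if the pool runs out or some $E_j\not\succ-I$.

**Theorem 3.2 (Halving the threshold (Appendix C.2)).** There are absolute constants $\delta,c_0>0$ such that, for $\kappa\ge1/2$, Algorithm 3.1 returns w.h.p. a set with $c_S\le1-c_0\tau$. It uses $O(Nm^2)$ arithmetic operations.

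Each stage feeds an entire matrix back into the score. By Theorem 2.1, order $m^2$ nats of such information are necessary when $\kappa<1$.

## 4 Discussion, Limitations, and Future Directions

We determined how far the moment matching constant of [1] can be improved on Gaussian pools. A better score of the same description length gives no improvement over keeping the longest gradients. Any further gain requires information on the scale of a full moment matrix.

The results are asymptotic and concern the $\sqrt{m/n}$ term of $c_S$, which measures variance in the worst direction. They do not change the $O(m/n)$ rate, and we claim no separation for the average variance. Theorem 3.1 covers projected gradient descent, as proposed in [1, Remark 3.2], but not the Adam variant used in its experiments. The polynomial-time threshold within $[\frac{\log3}4,\frac12]$ remains open, as does the tradeoff for non-Gaussian pools.

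## Appendix A Technical Tools

### A.1 Known Results

**(F1) Concentration** [21]. A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $\rho$, in a given direction, with probability at most $e^{-\rho^2/2}$. On $SO(n)$ with the Frobenius metric, the bound is $2e^{-c'n\rho^2}$ for an absolute $c'>0$. If $B^\rho$ is the closed $\rho$-neighborhood of $B$, then $\gamma(B)(1-\gamma(B^\rho))\le e^{-\rho^2/4}$.

**(F2) Sample moments** [22]. For $k\ge m$, the singular values of a standard Gaussian $k\times m$ matrix lie in $\sqrt k\pm(\sqrt m+\rho)$ with probability at least $1-2e^{-\rho^2/2}$. For $k\ge m$ i.i.d. vectors with bounded subgaussian norm, $\|\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\|\le C\sqrt{mk}$ w.h.p. We also use Cramér's moderate deviation estimate: if $x\downarrow0$ and $kx^2\to\infty$, then $\mathbb P(\chi_k^2\ge k(1+x))=e^{-(1/4+o(1))kx^2}$.

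**(F3) Log-gases** ([14, Theorem 2.6.1]; see [15] for intervals). Let $\phi$ be continuous on a closed interval $J$, with $\phi(x)/\log|x|\to\infty$ at any infinite end. Consider the unnormalized measure $\prod_{i<j}|x_i-x_j|\,e^{-m\sum_j\phi(x_j)}dx$ on $J^m$. Under it, the empirical measure satisfies the large-deviation upper and lower bounds in the weak topology, at speed $m^2$, with rate
$$\mathcal E_\phi(\mu)=\int\phi\,d\mu-\frac12\iint\log|x-y|\,d\mu\,d\mu.$$
This functional has compact sublevel sets.

**(F4) Gaussian log-gas with a wall** [13]. Write $\mathcal E=\mathcal E_{x^2/4}$ and $\mathcal I=\mathcal E-\min\mathcal E$. For $0<t\le1$ and $w=1/t-3t$, the minimizer of $\mathcal I$ among measures on $[w,\infty)$ has density
$$\frac{x+2t}{2\pi}\sqrt{\frac{w+4t-x}{x-w}}\quad\text{on }[w,w+4t].$$
The case $t=1$ is the semicircle law, the unconstrained minimizer.

### A.2 Probability of a Small Gap

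Let $\mathcal K(d,\eta)$ be the set of symmetric matrices within Frobenius distance $\eta m\sqrt n$ of $\{\operatorname{gap}\le d\}$. It is convex. It is also invariant under orthogonal conjugation and under adding multiples of $I$.

**Lemma A.1.** Let $W$ be Wishart with $n$ degrees of freedom, where $m/n\to0$.

1. For $d>0$, $\ \lim_{\eta\downarrow0}\limsup_m m^{-2}\log\mathbb P(W\in\mathcal K(d,\eta))\le-\Psi(d)$.
2. For $0<d\le2$, there is a sequence $\varepsilon_m\to0$ such that, with probability at least $e^{-(\Psi(d)+o(1))m^2}$, the spectrum of $(W-nI)/\sqrt{nm}$ lies in $[-d,4]$ and $|\operatorname{lift}(W)|\le\varepsilon_m$.

*Proof.* **The variational problem.** Centering a measure of mean $a$ decreases $\mathcal I$ by $a^2/4$. By beta integrals, the measure in (F4) has mean $a=w+d=(1-t^2)^2/t$, where $d=t+t^3$. Call its rate $\Phi(w)$. Translation by $a$ shows that its centered version minimizes $\mathcal I$ among centered measures on $[-d,\infty)$. The minimum is $\Phi(w)-a^2/4$.

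Translating the wall to $0$ expresses $\Phi(w)-w^2/4$ as a minimum of affine functions of $w$. The minimizing slope $d/2$ is continuous, so $\Phi'(w)=a/2$. Hence $\Phi(w)-a^2/4$ has derivative $-a/2$ with respect to $d$, and it vanishes at $t=1$. By (2) it equals $\Psi(d)$.

Thus $\Psi(d)$ is the minimum of $\mathcal I$ over measures whose mean exceeds their left endpoint by at most $d$. It has a centered minimizer supported in $[-d,4]$.

**Comparison of potentials.** The eigenvalues of $(W-nI)/\sqrt{nm}$ form a log-gas with the convex potential
$$\phi_m(x)=\frac{n\tau x-(n-m-1)\log(1+\tau x)}{2m},$$
set to $+\infty$ for $x\le-1/\tau$. It converges to $x^2/4$ locally uniformly.

Let $\phi^{R}$ equal $x^2/4$ on $[-R,R]$ and continue along its tangent lines. Convexity gives $\phi_m\ge\phi^R-o(1)$ uniformly on $\mathbb R$. As $R\to\infty$, the functionals $\mathcal E_{\phi^R}$ increase to $\mathcal E$. By compactness of sublevel sets, so do their infima over any closed set.

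Applying (F3) to $\phi^R$ on $\mathbb R$ and to $x^2/4$ on $[-2,2]$ shows that the normalizing constant is $e^{-(\min\mathcal E+o(1))m^2}$. It also gives the upper bound with rate $\mathcal I$ for closed sets.

**Conclusion.** If $W\in\mathcal K(d,\eta)$, the Hoffman–Wielandt inequality puts its rescaled spectral measure in
$$\mathcal M_\eta=\Big\{\mu:\ \exists w,\ \int(w-x)_+\,d\mu\le\eta,\ \int(x-w)_+\,d\mu\le d+\eta\Big\}.$$
Both integrals are lower semicontinuous, and tightness bounds $w$ along convergent sequences. So these sets are closed and decrease to $\mathcal M_0$. Therefore $\inf_{\mathcal M_\eta}\mathcal I\uparrow\Psi(d)$, which proves part 1.

For part 2, apply the lower bound of (F3) on $[-d,4]$ to the open set $\{|\int x\,d\mu|<\varepsilon\}$, and let $\varepsilon\to0$ slowly. ∎

### A.3 Rows of the Whitened Pool

**Lemma A.2** (cf. [25]). For $k<N-m-1$, any $k$ fixed rows of $U$ have joint density at most $\big(\frac N{N-k-m-1}\big)^{m(m+1)/2}$ with respect to $\gamma$.

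*Proof.* The matrix $U$ is a Gaussian matrix conditioned on $U^\top U=NI$. The required density at $X$ is therefore $w_{N-k}(NI-X^\top X)/w_N(NI)$, where $w_\nu$ is the Wishart density. Put $b=N/2$, $y=(N-k)/2$ and $a=y-(m+1)/2$. On its support, this ratio equals
$$\det(I-X^\top X/N)^a\,e^{\|X\|_F^2/2}\prod_{j=0}^{m-1}\frac{\Gamma(b-j/2)}{\Gamma(y-j/2)\,b^{\,b-y}},$$
where $\Gamma(\cdot)$ is the gamma function.

Each eigenvalue $\lambda$ of $X^\top X$ contributes $a\log(1-\lambda/N)+\lambda/2\le\int_a^b\log(b/x)\,dx$ to the logarithm. Since $(\log\Gamma)'\le\log$, each factor of the product contributes at most $-\int_y^b\log(b/x)\,dx$. The total is at most $m(y-a)\log(b/a)$. ∎

### A.4 Tilted Sampling and Repair

**Lemma A.3.** Suppose $E\succeq-o(1)I$ and $\|E\|_F^2/4\le(1-\varepsilon)h$ for a fixed $\varepsilon>0$. Let $e_j$ be the eigenvalues of $E$. Then $\mathrm{Tilt}(E)$ reads $o_{\mathbb P}(N)$ samples to accept $n$. The accepted samples are i.i.d. copies of $(I+E)^{1/2}\xi$, where:

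1. $\xi$ has density at most $2$ with respect to $\gamma$, and is at total variation distance $o(1)$ from $\gamma$;
2. $\Xi=\mathbb E\xi\xi^\top$ is diagonal in an eigenbasis of $E$, and $|\Xi_{jj}-1|\le o(1)\min(1,|e_j|)$ uniformly in $j$.

*Proof.* Work in that eigenbasis, with $g\sim\gamma$. The variable
$$\ell(g)=\log r_E((I+E)^{1/2}g)=\frac12\sum_j\big(e_jg_j^2-\log(1+e_j)\big)$$
has mean at most $(1-\varepsilon+o(1))h$ and variance $\|E\|_F^2/2=O(h)$. Hence $q:=\mathbb P(\ell>h-\sqrt h)\to0$.

Put $\chi=\min(1,e^{h-\sqrt h-\ell})$, so that $\mathbb E\chi\ge1-q$. The acceptance probability is $e^{-h+\sqrt h}\,\mathbb E\chi$, and $\xi$ has density $\chi/\mathbb E\chi$. This gives the sample count and part 1.

The density is even in each coordinate, so $\Xi$ is diagonal. Cauchy–Schwarz gives $|\mathbb E[g_j^2\chi]-1|\le\sqrt{3q}$. Gaussian integration by parts gives
$$|\mathbb E[(g_j^2-1)\chi]|=|\mathbb E[g_j\partial_j\chi]|\le|e_j|\,\mathbb E[g_j^2\mathbf 1\{\ell>h-\sqrt h\}]\le|e_j|\sqrt{3q}.$$
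These two bounds prove part 2. ∎

**Lemma A.4 (Repair).** Let $n_2\sim\delta n$ with $\delta>0$ fixed. Let $D\succeq0$ be independent of the unread samples, with $\|D\|_F=o_{\mathbb P}(m\sqrt n)$. Then, w.h.p., $n_2$ samples accepted by $\mathrm{Tilt}(4D/n_2)$ satisfy
$$\sum z_iz_i^\top\succeq(n_2-C\sqrt{mn_2})I+D$$
for an absolute constant $C$.

*Proof.* The matrix $E=4D/n_2$ has $\|E\|_F^2=o_{\mathbb P}(h)$, so Lemma A.3 applies. By part 2, an accepted sample has second moment at least $I+E/2$. By part 1 and (F2), the sum dominates $(1-C\sqrt{m/n_2})(n_2I+2D)$ w.h.p. The scalar factor is eventually at least $1/2$. ∎

## Appendix B Proofs for Section 2

### B.1 Proof of Proposition 2.3

**Coupling with Gaussians.** Set $\rho^2=\sqrt{hm}$, so that $h\ll\rho^2\ll m$. Every closed set $B$ satisfies
$$\mathbb P(x_i\in B)\le\gamma(B^\rho)+e^{h-\rho^2/8}.$$
If $\gamma(B)\le e^{-\rho^2/8}$, this follows from the density bound. Otherwise (F1) gives $\gamma(B^\rho)\ge1-e^{-\rho^2/8}$.

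By Strassen's theorem [26], this inequality for all closed $B$ yields a coupling with $g_i\sim\gamma$ such that $\mathbb P(\|x_i-g_i\|>\rho)\le e^{h-\rho^2/8}$. Take the pairs $(x_i,g_i)$ independent.

Call $i$ *bad* if $\|x_i-g_i\|>\rho$ or $\|g_i\|>2\sqrt m$. Fix a small $\varepsilon>0$ and let $k=\lceil\varepsilon n\rceil$. The probability of more than $k$ bad indices is at most $2^ne^{-k\rho^2/9}=e^{-\omega(m^2)}$. Outside this event, some set $J$ of size $k$ contains all bad indices.

**A few rows determine the correction.** For $i\notin J$, the matrix $R_i=x_ix_i^\top-g_ig_i^\top$ has $\|R_i\|_F\le5\rho\sqrt m$. A uniformly random $k$-subset $T$ of $J^c$ therefore satisfies
$$\mathbb E_T\Big\|\sum_{i\notin J}R_i-\frac{n-k}k\sum_{i\in T}R_i\Big\|_F^2\le\frac{25n^2\rho^2m}k=o(nm^2).$$
So for some $T$, the matrix $\sum_ix_ix_i^\top$ is within Frobenius distance $o(m\sqrt n)$ of $B_{J,T}+W_{J,T}$, where
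$$B_{J,T}=\sum_{i\in J}x_ix_i^\top+\sum_{i\in T}\Big(g_ig_i^\top+\frac{n-k}kR_i\Big),\qquad W_{J,T}=\sum_{i\notin J\cup T}g_ig_i^\top.$$

For each *fixed* pair $(J,T)$, these two matrices are independent, and $W_{J,T}$ is distributed as a Wishart matrix $W'$ with $n-2k$ degrees of freedom. There are at most $3^n$ pairs. Thus, for every fixed $\eta>0$,
$$\mathbb P\Big(\operatorname{gap}\Big(\sum_ix_ix_i^\top\Big)\le d\Big)\le e^{-\omega(m^2)}+3^n\sup_B\mathbb P(B+W'\in\mathcal K(d,\eta)).$$

**Deterministic shifts do not help.** The Wishart density is log-concave and $\mathcal K(d,\eta)$ is convex. Marginals of log-concave functions are log-concave [27], so $\pi(B)=\mathbb P(B+W'\in\mathcal K(d,\eta))$ is log-concave. It is also invariant under orthogonal conjugation. Averaging $B$ over its conjugates gives
$$\pi(B)\le\pi\big((\operatorname{tr}B/m)I\big)=\pi(0).$$

Apply Lemma A.1(1) with $n-2k$ in place of $n$, which rescales $d$ and $\eta$ by $\sqrt{n/(n-2k)}$. Since $3^n=e^{o(m^2)}$, letting $\eta\to0$ and then $\varepsilon\to0$ completes the proof. ∎

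### B.2 Proof of Theorem 2.1: Lower Bound

We exclude two kinds of subsets. By Lemma A.2, replacing $n$ fixed rows of $U$ by Gaussian rows costs a factor $e^{o(m^2)}$ in probability.

**(a) Constraint from the pool size.** Let $W$ be Wishart with $n$ degrees of freedom, and let $\alpha>0$. If $\operatorname{lift}(W)\ge\alpha$ and $\operatorname{gap}(W)\le d$, then
$$1-m\lambda_{\min}(W)/\operatorname{tr}W\le d\tau.$$
This event is independent of $\operatorname{tr}W\sim\chi^2_{nm}$. Together with $\operatorname{tr}W\le nm$ it implies $\operatorname{gap}(W)\le d$, so its probability is at most $2\,\mathbb P(\operatorname{gap}(W)\le d)$. By (F2) and Lemma A.1,
$$\mathbb P(\operatorname{lift}(W)\ge\alpha,\ \operatorname{gap}(W)\le d)\le e^{-(\alpha^2/4+\Psi(d)-o(1))m^2}.$$

If $\alpha^2/4+\Psi(d)>\kappa$, a union bound shows that w.h.p. no $W_S$ has both properties. The same holds when either property, together with its term in the exponent, is omitted.

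**(b) Constraint from the description length.** Condition on $\mathcal F$ and fix $f\in\mathcal F$. Order the pairs $(i,u)$ by score and then by index. Choose an upper set in this order whose sections $A_i\subset\mathbb R^m$ satisfy
$$h^2n\le\sum_i\gamma(A_i)\le h^2n+1.$$
This is possible because each class of tied pairs has mass at most $1$.

One half of the indices carries mass at least $h^2n/2$. Apply Lemma A.2 and a Chernoff bound to that half. Fewer than $\lceil hn\rceil$ indices have $u_i\in A_i$ with probability at most $3^{m^2}e^{-h^2n/16}=e^{-\omega(m^2)}$. Outside this event, every shortlisted index has $u_i\in A_i$.

Enlarge each $A_i$ so that $p_i=\gamma(A_i)\ge e^{-h}$. This adds at most $n$ to the total mass. Proposition 2.3 now applies to the laws $\gamma(\cdot\mid A_i)$. Hence the probability that some $S$ has $\operatorname{gap}(W_S)\le d$ and $u_i\in A_i$ for all $i\in S$ is at most
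$$e^{-(\Psi(d)-o(1))m^2}\sum_{|S|=n}\prod_{i\in S}p_i.$$
The sum is at most $(\sum_ip_i)^n/n!\le(3h^2)^n=e^{o(m^2)}$. If $\Psi(d)>\beta$, a union bound over $\mathcal F$ shows that w.h.p. no shortlisted $S$ has gap at most $d$.

**Combining the constraints.** Let $d_0\le2$ solve $\Psi(d_0)=\min(\kappa,\beta)$, and take $\varepsilon$ small. By (a) and (b), w.h.p. every shortlisted $S$ has gap greater than $d_0-\varepsilon/2$.

Apply (a) with $\alpha=2\sqrt{\kappa-\Psi(d)}+\varepsilon/2$ on a grid of $d\in[d_0,2]$ that has mesh at most $\varepsilon/2$ and contains both endpoints. Apply it also with $\alpha=2\sqrt\kappa+\varepsilon/2$ and no gap condition. Every shortlisted $S$ then has $\operatorname{gap}(W_S)-\operatorname{lift}(W_S)\ge\Delta-\varepsilon$. Equation (1) and $1/(1-x)\ge1+x$ finish the proof. ∎

### B.3 Finding Subsets with a Small Gap

**Lemma B.1.** Let $0<d\le2$ and $d'>d$. Suppose $m/n\to0$, $M\to\infty$, and $H:=n\log M$ satisfies $H/m^2\to\beta'>\Psi(d)$. Take $n$ groups of $M$ independent uniform points on the sphere of radius $\sqrt m$ in $\mathbb R^m$. One can choose a point $\omega_i$ from each group so that
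$$\sum_i\omega_i\omega_i^\top\succeq(n-d'\sqrt{nm})I-D,\qquad D\succeq0,\quad\|D\|_F=o_{\mathbb P}(m\sqrt n).$$

*Proof.* Give the points independent $\chi_m$ radii, so that they become Gaussian. For $\sigma\in[M]^n$, let $X_\sigma\in\mathbb R^{n\times m}$ hold the chosen rows.

**A smoothed planted law.** Let $A$ be the set of $Y\in\mathbb R^{n\times m}$ such that $Y^\top Y$ satisfies the event in Lemma A.1(2). Then $p:=\gamma(A)\ge e^{-(1-\varepsilon)H}$ for some fixed $\varepsilon>0$.

Fix $\vartheta\in(0,1)$ with $d+3\vartheta+6\sqrt\vartheta<d'$. Let $Q$ be the law of $X=\sqrt{1-\vartheta}\,Y+\sqrt\vartheta\,Z$, with independent $Y\sim\gamma(\cdot\mid A)$ and $Z\sim\gamma$. This law is invariant under left multiplication by $O(n)$. Its density with respect to $\gamma$ is
$$\mathcal L(X)=p^{-1}\,\mathbb P_Z\big(\sqrt{1-\vartheta}\,X+\sqrt\vartheta\,Z\in A\big)\le p^{-1}.$$

By (F2), w.h.p. both $\|Y^\top Z\|$ and $\|Z^\top Z-nI\|$ are at most $3\sqrt{nm}$. Also $\operatorname{lift}(X^\top X)=o_{\mathbb P}(1)$. Given $X^\top X$, each squared row norm has mean $\operatorname{tr}(X^\top X)/n=m+o_{\mathbb P}(m\tau)$ and variance at most $2\|X^\top X\|_F^2/n^2=O_{\mathbb P}(m)$. Since $n=o(m^2)$, there is a sequence $\varepsilon'_m\to0$ such that $Q(A')\to1$, where
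$$A'=\Big\{X:\ (n-d'\sqrt{nm})I\preceq X^\top X\preceq2nI,\ \ \sum_i(\|x_i\|-\sqrt m)^2\le\varepsilon'_mm^2\Big\}.$$

**Information is spread evenly over the rows.** For $T\subset[n]$, let $\mathcal L_T=\mathbb E_\gamma[\mathcal L\mid X_T]$ and $\ell_T=\log\max(1,\mathcal L_T)$. We claim that, for every fixed $\nu>0$,
$$Q\big(\ell_T(X)\le(|T|/n+\nu)H\ \text{ for all }T\big)\to1.\tag{4}$$

The function $v=p\mathcal L_T$ is a Gaussian smoothing of a $[0,1]$-valued function. A probability measure with $\gamma$-density at most $1/v$ has mean of norm at most $\sqrt{2\log(1/v)}$. Differentiating the smoothing kernel therefore gives $\|\nabla\log v\|\le\sqrt{2\log(1/v)/\vartheta}$. Where $\mathcal L_T\ge1$ we have $v\ge e^{-H}$, so $\ell_T$ is $\sqrt{2H/\vartheta}$-Lipschitz.

Let $O$ be uniform on $SO(n)$. Since $m<n$, the matrix $OX$ is uniform on the $O(n)$-orbit of $X$. Hence $\bar\ell_k(X)=\mathbb E_O\,\ell_T(OX)$ depends on $T$ only through $k=|T|$.

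Finner's inequality [28] states that $\mathbb E\prod_Tf_T^{1/b}\le\prod_T(\mathbb Ef_T)^{1/b}$ when each $f_T\ge0$ depends on the independent coordinates in $T$ and each coordinate lies in $b$ of the sets. Take $k\ge1$ and $b=\binom{n-1}{k-1}$. With Jensen's inequality and $\mathbb E_\gamma e^{\ell_T}\le2$, we get
$$\mathbb E_\gamma e^{(n/k)\bar\ell_k}\le\mathbb E_\gamma\prod_{|T|=k}e^{\ell_T/b}\le2^{n/k}.$$
Therefore $Q(\bar\ell_k>kH/n)\le p^{-1}2^ne^{-H}\le2^ne^{-\varepsilon H}$.

For $X\in A'$, the map $O\mapsto\ell_T(OX)$ is $\sqrt{4nH/\vartheta}$-Lipschitz. By (F1), it exceeds $\bar\ell_k(X)+\nu H$ with probability at most $2e^{-c'\vartheta\nu^2H/4}$. Since $H/n\to\infty$ and $Q$ is left invariant, a union bound over $k$ and $T$ proves (4).

**Second moment.** Let $\mathcal G$ be the intersection of $A'$ with the event in (4), and put
$$\mathcal Z=M^{-n}\sum_\sigma(\mathcal L\mathbf 1_{\mathcal G})(X_\sigma).$$
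Then $\mathbb E\mathcal Z=Q(\mathcal G)\to1$. Two uniform choices of $\sigma$ agree exactly on $T$ with probability at most $M^{-|T|}$. Thus
$$\mathbb E\mathcal Z^2\le\sum_TM^{-|T|}\,\mathbb E_\gamma[\mathcal L\mathbf 1_{\mathcal G}\mathcal L_T]\le2^ne^{\nu H}.$$
So the variable $\varrho=\min_\sigma\operatorname{dist}_F(X_\sigma,A')$ vanishes with probability at least $e^{-2\nu H}$ for large $m$. It is a 1-Lipschitz function of the Gaussian array, so (F1) gives $\mathbb E\varrho\le2\sqrt{\nu H}$. As $\nu$ is arbitrary, $\varrho=o_{\mathbb P}(m)$.

Take a minimizing $\sigma$ and a nearest $X'\in A'$. Rescale the rows of $X_\sigma$ to length $\sqrt m$, and write the result as $X'+E$. The row-norm condition in $A'$ gives $\|E\|_F=o_{\mathbb P}(m)$. The lemma follows with $D=(-X'^\top E-E^\top X')_+$. ∎

### B.4 Proof of Theorem 2.1: Upper Bound

By (3), we may work with the $z_i$. They are functions of the $u_i$ once $W_0$ is drawn. By (F2), for $\alpha>0$,
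$$q_\alpha:=\mathbb P(\|z_i\|^2\ge m(1+\alpha\tau))=e^{-(\alpha^2/4+o(1))m^2/n}.$$

**The case $\beta=0$.** Use the single score $\|z_i\|^2$. For $\alpha<2\sqrt\kappa$ we have $Nq_\alpha\gg n$, so w.h.p. all selected samples have $\|z_i\|^2\ge m(1+\alpha\tau)$.

Their directions $\omega_i=\sqrt m\,z_i/\|z_i\|$ are independent and uniform. Hence $\sum\omega_i\omega_i^\top$ is the conditional expectation of a Wishart matrix given the directions of its rows. Apply Jensen's inequality to the convex function $W\mapsto(n-(2+\varepsilon/4)\sqrt{nm}-\lambda_{\min}(W))_+$. Its Wishart expectation tends to $0$ by (F2). Therefore, w.h.p.,
$$\lambda_{\min}\Big(\sum_{i\in S}z_iz_i^\top\Big)\ge n+(\alpha-2-\varepsilon/2)\sqrt{nm}.$$
Take $\alpha$ close to $2\sqrt\kappa$.

**The case $\beta>0$.** Choose $d\le2$ and $\beta'$ with $\Psi(d)<\beta'<\min(\kappa,\beta)$, and let $d'>d$. Set $\alpha=2\sqrt{\kappa-\beta'}$. Choose $\delta>0$ with $(1-\delta)\beta'>\Psi(d)$ and $\beta'+\delta\kappa<\beta$. Put $n_2=\lceil\delta n\rceil$ and $n_1=n-n_2$.

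Split the first half of the indices into cells of size $\lceil1/q_\alpha\rceil$. There are $ne^{(\beta'+o(1))m^2/n}$ cells. Call a cell *usable* if exactly one of its samples passes the test $\|z_i\|^2\ge m(1+\alpha\tau)$. Cells are usable independently, with probability tending to $1/e$.

So w.h.p. the usable cells supply $n_1$ groups of $M=\lfloor Nq_\alpha/(8n)\rfloor$ samples with independent uniform directions. Here $n_1\log M/m^2\to(1-\delta)\beta'>\Psi(d)$. Select $n_1$ samples by Lemma B.1. Then apply Lemma A.4 to the second half of the pool, with deficit $(1+\alpha\tau)D$. The resulting set satisfies, w.h.p.,
$$\lambda_{\min}\Big(\sum_{i\in S}z_iz_i^\top\Big)\ge n+\big((1-\delta)\alpha-d'-C\sqrt\delta-o(1)\big)\sqrt{nm}.$$

This set is the output of a $0/1$ score that lists $n_1$ cells, inside which it applies the norm test, and $n_2$ further indices. The number of such scores is at most
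$$\binom{\#\text{cells}}{n_1}\binom N{n_2}\le e^{(\beta'+\delta\kappa+o(1))m^2}.$$
So the rule has length $\beta$. Taking $\delta$, $d'-d$ and $\beta'-\Psi(d)$ small, and using continuity of $\Psi$, brings the coefficient of $\tau$ in $c_S$ within $\varepsilon$ of $\Delta(\kappa,\beta)$. ∎

## Appendix C Proofs for Section 3

### C.1 Proof of Theorem 3.1

We show that, w.h.p., the output lies in a shortlist of a family of length $0$.

**Compressing the trajectory.** Let $\Pi$ be the Euclidean projection onto $\mathcal C$. Write $g_t=\eta\nabla F(s^t)$, $s^{t+1}=\Pi(s^t-g_t)$, and $F_t=\eta F(s^t)$. For $y\in\mathcal C$, projection gives
$$\langle s^t-g_t-s^{t+1},\,y-s^{t+1}\rangle\le0,\tag{5}$$
while convexity and smoothness give
$$\langle g_t,\,s^{t+1}-y\rangle\ge F_{t+1}-\eta F(y)-\tfrac12\|s^{t+1}-s^t\|^2.\tag{6}$$
Together they imply $F_{t+1}-\eta F(y)\le\frac12(\|s^t-y\|^2-\|s^{t+1}-y\|^2)$. The squared diameter of $\mathcal C$ is at most $2/n$. Taking $y=s^t$ and $y=s^T$ therefore yields
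$$\|s^{t+1}-s^t\|^2\le2(F_t-F_{t+1}),\qquad\sum_{t<T}t\,(F_t-F_{t+1})=\sum_{t=1}^T(F_t-F_T)\le\frac1n.\tag{7}$$

Consider a block of steps $[a,b)$ with total gradient $\bar g=\sum_{a\le t<b}g_t$. Use (5), and then (6) with $y=s^b$ and $F_{t+1}\ge F_b$. For every $y\in\mathcal C$, the sum telescopes to give
$$\langle s^a-\bar g-s^b,\,y-s^b\rangle\le\sum_{a\le t<b}\langle s^t-g_t-s^{t+1},\,s^{t+1}-s^b\rangle\le\tfrac12\|s^a-s^b\|^2.\tag{8}$$
For a block of one step, the bound is $0$.

Given a partition $0=t_0<\dots<t_K=T$, define $y^0=s^0$ and $y^{k+1}=\Pi(y^k-\bar g_k)$. Let $e_k=y^k-s^{t_k}$. Adding (8) at $y=y^{k+1}$ to the projection inequality for $y^{k+1}$ gives $\langle e_{k+1}-e_k,e_{k+1}\rangle\le\frac12\|s^{t_k}-s^{t_{k+1}}\|^2$. Hence
$$\|e_{k+1}\|^2\le\|e_k\|^2+\|s^{t_k}-s^{t_{k+1}}\|^2,$$
and the last term can be dropped for blocks of one step.

For $\epsilon\in(0,1)$, take $t_{k+1}=\min\{T,\ t_k+\max(1,\lfloor\epsilon t_k\rfloor)\}$. Then $K\le\min\{T,O(\epsilon^{-1}\log T)\}$. By Cauchy–Schwarz and (7), a longer block contributes at most $2\epsilon t_k(F_{t_k}-F_{t_{k+1}})$. Summing with (7) gives
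$$\|y^K-s^T\|_1\le\sqrt N\,\|e_K\|\le\sqrt{2\epsilon N/n}.$$
The hypothesis lets us choose $\epsilon=o(n/N)$ with $K\log(NT)=o(m)$.

**Counting the weight functions.** Projection onto $\mathcal C$ subtracts a constant and clips each coordinate. Thus
$$y_i^{k+1}=\operatorname{clip}_{[0,1/n]}\Big(y_i^k+\sum_j\theta_{kj}u_{ij}^2-\nu_k\Big).$$
We have $L\ge2\lambda_1^2\sum_iu_{i1}^4\ge2\lambda_1^2N$ and $1/c\le N/n$, so $0\le\theta_{kj}\le T$. Since $\|u_i\|^2\le N$, we may take $|\nu_k|\le NT+1$.

Round these parameters to multiples of $1/(TN^3)$. Clipping is 1-Lipschitz, so the resulting weights $\hat y$ satisfy $\|\hat y-y^K\|_1\le2/N$. Given $s^0$, the weight $\hat y_i$ is a function of $(i,u_i)$ from a fixed family of size $(NT)^{O(mK)}=e^{o(m^2)}$.

**The sampling step.** Successive sampling returns the $n$ smallest values of $\zeta_i/s_i^T$, where the $\zeta_i$ are independent standard exponentials. Let $R\to\infty$ so slowly that $R=o(h)$ and $R\|\hat y-s^T\|_1\to0$. Put $B(s)=\{i:\zeta_i\le Rns_i\}$.

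Since $ns_i^T\le1$, concavity gives $\mathbb E|B(s^T)|\ge(1-e^{-R})n$, and the variance is at most $Rn$. The sets $S$ and $B(s^T)$ are nested, so $|S\setminus B(s^T)|=o_{\mathbb P}(n)$. Moreover,
$$\mathbb E|B(s^T)\setminus B(\hat y)|\le Rn\|s^T-\hat y\|_1=o(n),\qquad\mathbb E|B(\hat y)|=O(Rn)=o(hn).$$
Hence, w.h.p., $S\subset B(\hat y)\cup J$ for some $J$ of size $o(n)$, and this union has fewer than $hn$ elements.

There are $e^{o(nh)}=e^{o(m^2)}$ choices of $J$. The indicators of these unions therefore form a family of scores of length $0$. The family depends only on $s^0$ and $\zeta$, which are independent of $U$. Theorem 2.1(1) completes the proof. ∎

### C.2 Proof of Theorem 3.2

Let $v_j=\frac1{100}\sum_{l=0}^{j-1}0.98^{2l}$. For $j\le100$,
$$v_j\le\frac{1-0.98^{200}}{3.96}<0.249.$$
We construct independent Wishart matrices $W_1,\dots,W_{100}$ with $k$ degrees of freedom such that
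$$\|Y_j\|=O_{\mathbb P}(\sqrt{nm}),\qquad\Big\|Y_j-\sum_{l=1}^j0.98^{j-l}(W_l-kI)\Big\|_F=o_{\mathbb P}(m\sqrt n).\tag{9}$$

The spectral measure of $(W_l-kI)/\sqrt{km}$ converges to the semicircle law of variance $1$ [23]. Independent orthogonally invariant matrices with bounded norms and limiting spectra are asymptotically free [24]. Thus (9) implies that the spectral measure of $Y_j/\sqrt{n_1m}$ converges in probability to the centered semicircle law of variance $v_j$, and so do its moments.

**Induction.** Statement (9) is trivial for $j=0$. Assume it for $j-1$. Then $\|E_j\|=O_{\mathbb P}(\tau)$, and w.h.p.
$$\tfrac14\|E_j\|_F^2=\frac{1+4v_{j-1}+o_{\mathbb P}(1)}4\cdot\frac{m^2}{n_1}\le0.499\,\frac{m^2}{n_1}.$$
Since $\kappa\ge1/2$, Lemma A.3 applies when $\delta\le10^{-3}$.

Write the accepted samples as $(I+E_j)^{1/2}\xi_i$, and put $P=\sum_{i\in S_j}(\xi_i\xi_i^\top-I)$. The update becomes
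$$Y_j=0.98\,Y_{j-1}+(I+E_j)^{1/2}P\,(I+E_j)^{1/2}.$$
By (F2) and Lemma A.3(2), $\|P\|=O_{\mathbb P}(\sqrt{nm})$. The two outer factors therefore change $P$ by $o_{\mathbb P}(m\sqrt n)$ in Frobenius norm.

Conditionally on the past, couple each $\xi_i$ with a standard Gaussian $g_i$, independently over $i$, so that $\mathbb P(\xi_i\ne g_i)=o(1)$. Then $W_j=\sum g_ig_i^\top$ is independent of the past. By Lemma A.3 and Cauchy–Schwarz,
$$\mathbb E\|P-(W_j-kI)\|_F^2\le k^2\|\Xi-I\|_F^2+k\,\mathbb E\big[(\|\xi\|^2+\|g\|^2)^2\mathbf 1\{\xi\ne g\}\big]=o(n^2h)+o(nm^2).$$
Both terms are $o(nm^2)$, which proves (9) for $j$.

**Repair.** The limiting support of $Y_{100}/\sqrt{n_1m}$ lies inside $(-0.998,0.998)$. Together with the norm bound in (9), this gives $\|D\|_F=o_{\mathbb P}(m\sqrt n)$.

The first $n_1$ samples have moment sum
$$n_1(1+\tau_1)I+Y_{100}\succeq(n_1+0.002\sqrt{n_1m})I-D.$$
Lemma A.4 then yields, w.h.p.,
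$$\sum_{i\in S}z_iz_i^\top\succeq\big(n+0.002\sqrt{n_1m}-C\sqrt{n_2m}\big)I.$$
For a small absolute $\delta$, equation (3) gives $c_S\le1-c_0\tau$.

The 101 calls to $\mathrm{Tilt}$ read $o_{\mathbb P}(N)$ samples, so w.h.p. the pool is not exhausted. Whitening and scanning cost $O(m^2)$ per sample, and each stage adds $O(m^3)$. The total is $O(Nm^2)$. ∎
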